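# Global Convergence of Balanced EM for Mixtures of Many Linear Regressions with Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the samples held by one node often share a latent label. This structure is known to accelerate Expectation-Maximization (EM) once the iterates are close to the truth. We show that it can also remove the need for a good initialization. We consider a uniform mixture of $k$ linear regressions in $\mathbb R^d$, observed by $m$ nodes with $n$ samples each, and the EM algorithm whose E-step gives every component the same total responsibility. Suppose that $n\gtrsim k^4\log k\,(1+\sigma^2/\Delta^2)$, where $\sigma$ is the noise level and $\Delta$ is the minimum separation. Then the population objective has no spurious local maximum, for every $k$, every $d$ and every placement of the regressors. With $m$ nearly linear in $d$, the sample-based algorithm finds all the regressors from almost every starting point in a ball, using exactly $k$ components. With a tiny random perturbation, it does so from every such point in polynomially many iterations. Ordinary EM has spurious local maxima for arbitrarily large $n$. The landscape result extends to unknown mixing weights, and to Gaussian mixtures at a separation independent of the dimension.

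## 1 Introduction

Data in a federation are heterogeneous, but the heterogeneity is often organized by node: each node belongs to one of a few unknown populations and draws all of its samples from it. A standard way to learn such a model is to alternate between assigning nodes to components and refitting the components. EM is the basic method of this kind.

Reisizadeh, Gatmiry and Ozdaglar (2023) asked what EM gains from a label that is shared within a node. For a symmetric mixture of two regressions, they proved that a well-initialized EM reaches statistical accuracy in a constant number of iterations. Tao, Chandak and Kulkarni (2024) extended this local theory to $k$ components.

Both results assume that every component has already been located approximately. For $k\ge3$ this is the difficult part of the problem, because the likelihood can have bad local maxima.

### 1.1 Clustered MLR model with $k$ components

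Fix $k\geq2$ and $\theta^*=(\theta_1,\dots,\theta_k)\in(\mathbb R^d)^k$. Node $j=1,\dots,m$ observes $(X^j,y^j)$, where
$$y^j=X^j\theta_{\xi^j}+\sigma\eta^j. \tag{C-MLR}$$
The label $\xi^j$ is uniform on $[k]$. The entries of $X^j\in\mathbb R^{n\times d}$ and $\eta^j\in\mathbb R^n$ are standard Gaussian. All these variables are independent, and $\sigma>0$ is known.

Let $\Delta=\min_{i\ne i'}\|\theta_i-\theta_{i'}\|$. For a permutation $\pi$, let $\theta^\pi$ be the tuple with $\theta_i$ in position $\pi(i)$. The error of a candidate $c=(c_1,\dots,c_k)$ is
$$\operatorname{dist}(c)=\min_\pi\|c-\theta^\pi\|,$$
with the Euclidean norm on $(\mathbb R^d)^k$. Throughout, $C$ and $\lesssim$ refer to absolute constants. We study the following question.

> *Can a batch size independent of the dimension make an EM iteration with exactly $k$ components converge globally, wherever the true regressors lie?*

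The answer is negative for the ordinary E-step. It is positive if the E-step enforces a fact that the model already asserts: each component accounts for a fraction $1/k$ of the nodes.

**Contribution.** We prove that at every point of the parameter space, either one balanced EM step moves much closer to the truth, up to a noise floor, or the objective has a direction of large positive curvature (Theorem 3.1). This rules out spurious local maxima (Theorem 3.2). It also gives a global finite-sample guarantee with polynomial iteration complexity (Theorem 4.1). The regressors need not be linearly independent, and the batch size in Theorem 3.2 does not depend on their largest distance.

**Related work.** Balakrishnan et al. (2017) and Kwon and Caramanis (2020) give local guarantees for EM in mixed regression. Ghosh et al. (2020) give local guarantees for iterative federated clustering. Global convergence is known for two components (Kwon et al., 2019).

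For Gaussian mixtures, Srebro (2007) asked whether the population likelihood has spurious local maxima. Jin et al. (2016) showed that it does for three well-separated components, and Chen et al. (2024) described their structure. Positive results beyond two components use extra components and a separation growing with $d$ (Dasgupta and Schulman, 2007; Zhou et al., 2025), or are univariate (arXiv:2612.34252). Zhang et al. (2026) show that the dependence on $d$ is intrinsic for gradient EM.

The balanced E-step is not ours. It is the Sinkhorn EM of Mena et al. (2020), who analyzed two Gaussians and observed empirically that the method avoids bad optima. It is related to entropic deconvolution (Rigollet and Weed, 2018). We know of no earlier global guarantee for it with general $k$.

Specially designed spectral and moment methods learn mixed regressions from smaller batches than ours (Kong et al., 2020; Su et al., 2022; Jain et al., 2023), and even without batches (arXiv:2612.50967). We do not improve their batch sizes. Our result is that a single likelihood-based iteration succeeds without such an initialization stage.

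## 2 Preliminaries

### 2.1 Balanced likelihood and EM algorithm

**Population EM.** For one node, a candidate $c$ and *prices* $\lambda\in\mathbb R^k$, put
$$\ell_a=-\frac{\|y-Xc_a\|^2}{2\sigma^2},\qquad w_a=\frac{e^{\ell_a+\lambda_a}}{\sum_be^{\ell_b+\lambda_b}},\qquad M(c,\lambda)_a=\big(\mathbb E[w_aX^\top X]\big)^{-1}\mathbb E[w_aX^\top y].$$
Ordinary EM uses $\lambda=0$. The *balanced log-likelihood* is
$$\mathcal L(c)=\min_{\lambda}\Big\{\mathbb E\log\sum_ae^{\ell_a+\lambda_a}-\frac1k\sum_a\lambda_a\Big\}.$$
Its minimizer $\lambda(c)$ is characterized by $\mathbb Ew_a=1/k$ for all $a$. Balanced EM iterates $M(c)=M(c,\lambda(c))$.

For a direction $e=(e_1,\dots,e_k)$, let $s_a=\langle y-Xc_a,Xe_a\rangle/\sigma^2$. The complete and missing information at $(c,\lambda)$ are the quadratic forms
$$\mathcal A[e]=\frac1{\sigma^2}\sum_a\mathbb E\big[w_a\|Xe_a\|^2\big],\qquad \mathcal B[e]=\min_{\mu\in\mathbb R^k}\mathbb E\operatorname{Var}_w(s+\mu),$$
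where $\operatorname{Var}_w(z)=\sum_{a<b}w_aw_b(z_a-z_b)^2$. We identify these forms with symmetric matrices.

**Empirical EM.** Replacing $\mathbb E$ by the average $\widehat{\mathbb E}$ over the $m$ nodes defines $\mathcal L_m,\lambda_m,M_m,\mathcal A_m$ and $\mathcal B_m$.

> **Algorithm 1 (Balanced EM with jitter $\zeta\ge0$).** Given $c^0$, set $c^{t+1}=M_m(c^t)+z^{t+1}$, where the $z^t$ are independent and uniform on the ball of radius $\zeta$.

The same data are used in every iteration. The server finds $\lambda_m$ by matrix scaling, from $k$ losses reported by each node.

**Proposition 2.1.** *The tuple $\theta^*$ maximizes $\mathcal L$. At every $c$, with $\lambda=\lambda(c)$,*
$$\nabla\mathcal L=\mathcal A\,(M(c)-c),\qquad\nabla^2\mathcal L=\mathcal B-\mathcal A,\qquad\mathcal L(M(c))\ge\mathcal L(c)+\tfrac12\mathcal A[M(c)-c].\tag{1}$$
*If the pooled design has rank $d$, then (1) also holds empirically, and $\mathcal L_m$ and $M_m$ are real analytic.*

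The proof is in Appendix C.1. We call a critical point *stable* if its Hessian is negative semidefinite. Every local maximum is stable.

### 2.2 A benchmark: EM without balancing

Large batches alone do not repair the ordinary log-likelihood $\mathcal L_0(c)=\mathbb E\log\sum_ae^{\ell_a}$. The following adapts the example of Jin et al. (2016).

**Proposition 2.2.** *Let $\theta^*=(-u,u,100u)$ for a unit vector $u$. For every $\sigma>0$ and all sufficiently large $n$, the function $\mathcal L_0$ has a local maximum that is not global.*

At this maximum, two fitted components share one regressor, while the third covers the other two (Appendix C.2). Balancing forbids this allocation. It still permits every doubly stochastic allocation of regressors to components, and we must show that all of these are unstable except the permutations.

## 3 Analysis of Population and Empirical EM Updates

Let $N_0=C_0k^4\log k$ for a sufficiently large absolute constant $C_0$. We always assume $n\ge2N_0$, and we define
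$$r=\sigma\sqrt{\frac{N_0}{n-N_0}}\ \lesssim\ \sigma k^2\sqrt{\frac{\log k}{n}}.$$
Our batch-size condition, which implies $r\le\Delta/7$, is
$$n\ge50N_0\,(1+\sigma^2/\Delta^2).\tag{2}$$

### 3.1 Population EM update

The first theorem allows slightly inexact prices, which we need for finite samples.

**Theorem 3.1 (Contraction or curvature).** *Fix $c$, $\lambda$ and $D\ge\max\{\operatorname{dist}(c),r\}$. Put $H=1+\max_{i,a}\|\theta_i-c_a\|^2/D^2$, and assume $|k\,\mathbb Ew_a-1|\le(N_0H)^{-10}$ for all $a$. Then at least one of the following holds:*

- *(A) $\operatorname{dist}(M(c,\lambda))\le D/4$;*
- *(B) $\mathcal B[e]>4\mathcal A[e]$ for some $e$.*

*If $D\le\Delta/7$, then (A) holds.*

**Theorem 3.2 (No spurious local maxima).** *For arbitrary $\theta_1,\dots,\theta_k$, repetitions included, every stable critical point of $\mathcal L$ satisfies $\operatorname{dist}(c)\le r$. Under (2), the stable critical points are exactly the $k!$ relabelings of $\theta^*$.*

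**Corollary 3.3 (Gaussian mixtures).** *Consider the mixture $\frac1k\sum_i\mathcal N(\theta_i,\sigma_0^2I_d)$ with $\Delta\ge C\sigma_0k^2\sqrt{\log k}$. The stable critical points of its balanced log-likelihood are exactly the relabelings of $\theta^*$.*

Thus Srebro's question has the opposite answer for the balanced likelihood, at a separation independent of $d$.

Balancing remains useful when the true weights are unknown, provided that we fit more components.

**Theorem 3.4 (Unknown weights).** *Let the data come from $k_0\le k$ regressors of diameter at most $R$, with arbitrary weights $p_i>0$. Fit $k$ balanced components. Let $\gamma\in(0,1)$, and assume*
$$n\ge C(k/\gamma)^4\log(k/\gamma)\,(1+\sigma^2/R^2).$$
*At every stable critical point of $\mathcal L$, there are disjoint sets $I_1,\dots,I_{k_0}\subseteq[k]$, covering all but at most $k_0-1$ indices, such that*
$$|I_i|\ge kp_i-k_0,\qquad \|c_a-\theta_i\|\le\gamma R\quad\text{for all }a\in I_i.$$

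In particular, every regressor is found when $k\ge2k_0/\min_ip_i$. These four results are proved in Appendix A.

### 3.2 Proof sketch

The matrix $P_{ia}=\mathbb E[w_a\mid\xi=i]$ is doubly stochastic, so it is an average of permutation matrices. For large $n$, the update $M(c)$ is close to the corresponding average of the tuples $\theta^\pi$. If those tuples nearly agree, we obtain (A).

Otherwise, we test a direction $e=\theta^\pi-\theta^{\pi'}$. The two permutations give every component the same mass, so no change of prices can cancel the effect of this direction.

To turn that effect into curvature, we must show that two components sharing a regressor compete for many of its nodes. We prove a Poincaré inequality for the responsibilities, using the Maurey–Pisier Gaussian rotation (Pisier, 1986). The losses have size $n$ but vary only by $\sqrt n$ along the rotation. The resulting gain of $\sqrt n$ outweighs a loss of $k^2$ from the number of entries of $P$.

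### 3.3 Empirical EM update

Let $B\ge\max\{\sigma,\max_i\|\theta_i\|\}$, and set
$$\Omega=\{c:\|c\|\le2\sqrt kB\},\qquad K=nB/\sigma.$$

**Theorem 3.5.** *Let $\delta\in(0,1)$. Assume (2) and $m\ge K^Cd\log(ed/\delta)$. With probability at least $1-\delta/2$, the following hold simultaneously for all $c\in\Omega$.*

1. *We have $\|M_m(c)\|\le\frac32\sqrt kB$, and the eigenvalues of $k\sigma^2\mathcal A_m/n$ lie in $[\frac14,4]$.*
2. *Either $\operatorname{dist}(M_m(c))\le\frac13\max\{\operatorname{dist}(c),r\}$, or $\mathcal A_m^{-1}\mathcal B_m$ has an eigenvalue at least $2$. The former holds whenever $\operatorname{dist}(c)\le r$.*

The proof is in Appendix B.

## 4 Main Results on Sample-based EM Algorithm

**Theorem 4.1 (Main).** *Under the assumptions of Theorem 3.5, put $Q_0=K(1+d^3/m)\log(ed/\delta)$. With probability at least $1-\delta$ over the data, the following hold.*

*(i) If $\zeta=0$, then for Lebesgue-almost every $c^0\in\Omega$, Algorithm 1 converges to a point $c$ with $\operatorname{dist}(c)\le r$.*

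*(ii) If $0<\zeta\le\sigma Q_0^{-C}$, then for every $c^0\in\Omega$, with probability at least $1-\delta$ over the jitter,*
$$\operatorname{dist}(c^t)\le r\qquad\text{for all }t\ge\big(Q_0\log(\sigma/\zeta)\big)^C.$$

*(iii) Given either output, assign each of $m$ new nodes to the component with the smallest residual, and refit by least squares. If $n\ge C(1+\sigma^2/\Delta^2)\log(mk/\delta)$, then with probability at least $1-\delta$, after relabeling,*
$$\max_i\|\widehat\theta_i-\theta_i\|\le C\sigma\sqrt{\frac{k\,(d+\log(k/\delta))}{mn}}.$$

**Remark 1.** The rate in (iii) is that of least squares with known labels. The iteration bound in (ii) is always polynomial. For $m\ge d^3$ and $\zeta=\sigma Q_0^{-C}$, it is polylogarithmic in $d$.

**Remark 2.** Large batches and small noise need not increase $K$. In (i) and (ii), nodes may add noise until $\sigma\ge\Delta$ and use only as many samples as (2) requires. Then $K$ is polynomial in $k$ and $B/\Delta$. This also covers noiseless data, for which (iii) gives exact recovery.

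### 4.1 Proof of Theorem 4.1

Scale so that $\sigma=1$. We work on the events of Theorem 3.5 and Lemma C.1. All iterates stay in $\Omega$, where $I\preceq\mathcal A_m\preceq2nI$. An iterate with $\operatorname{dist}\le r$ is followed only by such iterates.

**Part (i).** We follow the saddle-avoidance strategy of Lee et al. (2016).

Absil et al. (2005, Theorem 3.2) show that a bounded sequence converges if, for an analytic $f$ and some $\kappa>0$,
$$f(x^{t+1})-f(x^t)\ge\kappa\|\nabla f(x^t)\|\,\|x^{t+1}-x^t\|,$$
and equal consecutive values imply equal points. These conditions follow from (1). Hence every orbit in $\Omega$ converges to a fixed point. At a fixed point, $DM_m=\mathcal A_m^{-1}\mathcal B_m$.

Consider a fixed point with $\operatorname{dist}>r$. Its Jacobian is self-adjoint and positive semidefinite in the $\mathcal A_m$ inner product, with top eigenvalue at least $2$. Split the difference of two orbits as $z_++z_-$, along the top eigenspace and its orthogonal complement. In a sufficiently small closed ball, each step preserves the condition $\|z_+\|\ge\|z_-\|$, and under this condition it multiplies $\|z_+\|$ by at least $3/2$.

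The set of points whose orbits remain in that ball therefore meets each line parallel to a top eigenvector at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover all the bad fixed points.

It remains to show that preimages of null sets under $M_m$ are null. By analyticity, it suffices that $\det DM_m\ne0$ at one point. Take the limit of the orbit started at $\theta^*$. Its components are distinct, since $r\le\Delta/7$. If $\mathcal B_m[e]=0$ there, then for each $a\ne b$ a polynomial
$$\langle y-Xc_a,Xe_a\rangle-\langle y-Xc_b,Xe_b\rangle+\text{const}$$
vanishes at all $m$ nodes.

These polynomials have $4d+1<m$ parameters. The datasets on which some nonzero member vanishes thus form a semialgebraic set of positive codimension, which has probability zero. So the polynomial is identically zero. Its coefficient of $y$ gives $e_a=e_b$, and $c_a\ne c_b$ then gives $e_a=0$. Hence $\mathcal B_m\succ0$, as required.

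**Part (ii).** We use the coupling argument of Jin et al. (2017). By Lemma C.1, the derivative of $\mathcal A_m$ and the first three derivatives of $\mathcal L_m$ are bounded on $\Omega$ by a fixed power $Q$ of $Q_0$. Set
$$\tau=\lceil10\log(d/(\delta\zeta))\rceil,\qquad\varrho=Q^{-C_1}/\tau\le r/2,$$
for a large constant $C_1$. If the exponent in the bound on $\zeta$ is large enough, then $(\tau+1)Q\zeta\le\varrho^2/(16\tau^2)$.

Divide time into epochs of $\tau+1$ steps. Suppose an epoch starts at $c$ with $\operatorname{dist}(c)>r$. We claim that, with high probability, it contains an EM displacement of length at least $\varrho/(2\tau)$.

This is immediate if $\|M_m(c)-c\|>\varrho$. Otherwise the contraction alternative fails, and $J=\mathcal A_m^{-1}\mathcal B_m$, evaluated at $c$, has top eigenvalue $\Lambda\ge2$. Differentiate $M_m=\mathrm{id}+\mathcal A_m^{-1}\nabla\mathcal L_m$. Within distance $3\varrho$ of $c$ in $\Omega$, we obtain
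$$\|DM_m-J\|\le Q^C\varrho\le\frac1{2\tau}$$
in the norm defined by $\mathcal A_m(c)$.

Condition on all jitters in the epoch except the first. Suppose two values of the first jitter differ by a top eigenvector $z$, and both orbits stay within $3\varrho$ of $c$. Their final difference has norm at least
$$\big(2\Lambda^\tau-(\Lambda+\tfrac1{2\tau})^\tau\big)\|z\|\ge2^{\tau-1}\|z\|.$$
The trapped values of the first jitter therefore have width at most $Q^C2^{-\tau}$ in this direction. Their probability is at most $Q^C2^{-\tau}\sqrt{kd}/\zeta$. An orbit that is not trapped travels at least $\varrho$ in the last $\tau$ steps, which proves the claim.

By (1), such an epoch increases $\mathcal L_m$ by at least
$$\frac{\varrho^2}{8\tau^2}-(\tau+1)Q\zeta\ge\frac{\varrho^2}{16\tau^2}.$$
The range of $\mathcal L_m$ on $\Omega$ is at most $Q^C$, so there can be at most $Q^C\tau^4$ consecutive epochs of this kind. A union bound over them gives failure probability at most $\delta$.

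**Part (iii).** Apply Lemma A.1 in units of $D=\Delta/7$, followed by Markov's inequality. A new node prefers a given wrong component with probability at most $\exp\!\big(-\frac{n}{3(1+49\sigma^2/\Delta^2)}\big)$. Thus all new labels are correct with probability at least $1-\delta/2$. On that event, the estimator equals least squares with known labels. Each class has at least $m/(2k)$ nodes with high probability, and the standard Gaussian least-squares bound gives the claim. ∎

## 5 Conclusion

Batches of size polynomial in $k$, together with a balanced E-step, remove every spurious local maximum from a separated mixture of linear regressions. The resulting iteration needs neither a warm start nor extra components.

We do not know the smallest batch size for which this holds. The order $\sigma^2/\Delta^2$ is needed even to classify a node when $\theta^*$ is known, but the factor $k^4$ may be far from optimal. We have also not optimized the polynomial factors in Theorem 4.1, and Theorem 3.4 is only a population result.

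## Appendix A. Proofs of the Population Results

### A.1 Notation and lemmas

We allow $k_0\le k$ true regressors with weights $p_i$, and write $\mathbb E_i$ for expectation given $\xi=i$. Divide all lengths, including $\sigma$, by $D$. Define
$$N=\frac n{1+\sigma^2},\qquad U=\frac n{\sigma^2}\ge N,\qquad\omega=\sqrt{\frac{\log N_0}{N_0}},$$
$$u_{ia}=\theta_i-c_a,\qquad h_{ia}=1+\|u_{ia}\|^2,\qquad q_{ia}=\mathbb E_iw_a,\qquad P_{ia}=kp_iq_{ia}.$$
The lemmas hold for any $N_0\ge C_0k^4\log k$. Taking $C_0$ large makes $k^2\omega$ as small as we wish.

For a $k_0\times k$ matrix $V$, let $u(V)$ be the tuple with components $\sum_iV_{ia}u_{ia}$. Call $(i,a)$ *heavy* if $q_{ia}\ge1/N_0$. Given $\xi=i$, we have $y-Xc_a=Gv_a$, where $G=[X\ \ \eta]$ and $v_a=(u_{ia},\sigma)$.

**Lemma A.1.** *Let $\beta=\sigma^2/(4(1+\sigma^2))$. If $\|u_{ib}\|\le1$, then*
$$\mathbb E_ie^{\beta(\ell_a-\ell_b)}\le\Big[\big(1+\|u_{ia}\|^2/8\big)e^{-3\|u_{ib}\|^2/4}\Big]^{-N/2}.$$

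*Proof.* Put $z=1/(1+\sigma^2)$. Since $z\|v_b\|^2\le1$, the expectation equals $F^{-n/2}$, where
$$F=1+\frac z4\big(\|u_{ia}\|^2-\|u_{ib}\|^2\big)-\frac{z^2}{16}\big(\|v_a\|^2\|v_b\|^2-\langle v_a,v_b\rangle^2\big).$$
The last parenthesis is at most $\|v_b\|^2\|v_a-v_b\|^2\le2(\|u_{ia}\|^2+\|u_{ib}\|^2)/z$. Therefore
$$F\ge1+\frac z8\big(\|u_{ia}\|^2-3\|u_{ib}\|^2\big)\ge\Big(1+\frac z8\|u_{ia}\|^2\Big)e^{-3z\|u_{ib}\|^2/4}.$$
Finally, $1+zx\ge(1+x)^z$ for $x\ge0$, and $nz=N$. ∎

The next three lemmas make the following assumptions.

- **(S1)** $N\ge N_0$, and the column sums of $P$ are within $N_0^{-10}$ of $1$.
- **(S2)** For each $i$, some $b$ satisfies $\|u_{ib}\|\le1$.
- **(S3)** $q_{ia}\le(N_0h_{ia})^{-9}$ whenever $\|u_{ia}\|\ge6$.

**Lemma A.2 (M-step).** *The eigenvalues of $k\mathcal A/U$ lie in $[\frac12,2]$, and*
$$\|M(c,\lambda)-c-u(P)\|\lesssim k^2\omega\,(1+\|u(P)\|).$$

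*Proof.* We have $M_a-c_a=A_a^{-1}b_a$, where $A_a=\frac kn\mathbb E[w_aX^\top X]$ and $b_a=\frac kn\mathbb E[w_aX^\top(y-Xc_a)]$.

Fix a unit vector $x$. Given $\xi=i$, the variable $\|Xx\|^2/n$ has mean $1$ and variance $2/n$. The variable $\langle Xx,Gv_a\rangle/n$ has mean $\langle x,u_{ia}\rangle$ and variance $O(h_{ia}/N)$. By (S3), $q_{ia}h_{ia}\le37$. Cauchy–Schwarz and $\sum_ikp_i=k$ now give
$$\|A_a-I\|+\|b_a-u(P)_a\|\lesssim k/\sqrt{N_0}.$$
Both claims follow. ∎

**Lemma A.3 (Poincaré inequality for responsibilities).** *Fix $e$, $\mu$ and $i$. Put $S_a=s_a+\mu_a$ and $\bar S_{ia}=\mathbb E_iS_a=U\langle u_{ia},e_a\rangle+\mu_a$. There is a number $\nu_i$ such that*
$$\sum_{a:\,(i,a)\text{ heavy}}q_{ia}(\bar S_{ia}-\nu_i)^2\lesssim U\omega\,\mathbb E_i\operatorname{Var}_w(S)+U^2\omega^2\|e\|^2.$$

*Proof.* Choose $b$ as in (S2), and set $g_a=\ell_a-\ell_b$. Let $G'$ be an independent copy of $G$. Evaluate all quantities along
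$$G_t=G\cos t+G'\sin t,\qquad0\le t\le\pi/2.$$
Each $G_t$ has the law of $G$. Dots denote derivatives in $t$.

*Step 1: fluctuations along the rotation.* For fixed vectors $x,x'$, the function $\langle G_tx,G_tx'\rangle-n\langle x,x'\rangle$ is a linear combination of $1$, $\cos2t$ and $\sin2t$. Each coefficient is a sum of $n$ independent centered subexponential variables. Its $L^j$ norm is $O(\sqrt{jn}\,\|x\|\|x'\|)$ for $2\le j\le n$.

Apply this to
$$g_a=-\frac{\langle G(v_a-v_b),G(v_a+v_b)\rangle}{2\sigma^2},\qquad s_a=\frac{\langle Gv_a,G(e_a,0)\rangle}{\sigma^2}.$$
Here $\|v_a-v_b\|^2\lesssim h_{ia}$ and $\|v_a\|^2+\|v_b\|^2\lesssim(1+\sigma^2)h_{ia}$. We obtain random variables $Z_a$, with $\|Z_a\|_{L^j}\lesssim\sqrt j$, such that for all $t$,
$$|\dot g_a|+|\ddot g_a|\le\frac{Uh_{ia}Z_a}{\sqrt N},\qquad|S_a-\bar S_{ia}|+|\dot S_a|\le\frac{Uh_{ia}Z_a\|e\|}{\sqrt N}.\tag{3}$$

Put $Y_t=\sum_aw_a(G_t)h_{ia}Z_a$ and $Y=Y_0+Y_{\pi/2}+\int_0^{\pi/2}Y_t\,dt$. The indices with $\|u_{ia}\|<6$ contribute $O(\max_aZ_a)$ to $Y$. By Cauchy–Schwarz and (S3), the others contribute $O(kN_0^{-9/2})$ in expectation. Markov's inequality, with $j=\lceil4\log N_0\rceil$ for the $Z_a$, shows that
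$$\mathcal G=\Big\{Y+\max_aZ_a\le C\sqrt{\log N_0}\Big\}$$
has probability at least $1-N_0^{-2}/2$.

*Step 2: variation of the weighted score.* Let $\phi=\log\sum_ae^{g_a+\lambda_a}$. Then
$$\dot\phi=\sum_aw_a\dot g_a,\qquad\ddot\phi=\operatorname{Var}_w(\dot g)+\sum_aw_a\ddot g_a.$$
Integrating the second identity and using (3), we obtain on $\mathcal G$
$$\int_0^{\pi/2}\operatorname{Var}_w(\dot g)\,dt\le\frac{UY}{\sqrt N}\lesssim U\omega.$$
For $f=\sum_aw_aS_a$, we have $\dot f=\operatorname{Cov}_w(S,\dot g)+\sum_aw_a\dot S_a$. By Cauchy–Schwarz, on $\mathcal G$,
$$|f(0)-f(\pi/2)|^2\lesssim U\omega\int_0^{\pi/2}\operatorname{Var}_w(S)\,dt+U^2\omega^2\|e\|^2.\tag{4}$$

*Step 3: labels at the endpoints.* Draw $a_0\sim w(G)$ and $a_1\sim w(G')$ independently. These labels are independent, each with law $(q_{ia})_a$. Moreover,
$$\mathbb E\,|S_{a_0}(0)-f(0)|^2=\mathbb E_i\operatorname{Var}_w(S),$$
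and the same holds at the other endpoint. Heavy pairs have $h_{ia}\le37$. Thus (3) and (4) give
$$\mathbb E\big[(\bar S_{ia_0}-\bar S_{ia_1})^2;\ \mathcal G,\text{ both labels heavy}\big]\lesssim(1+U\omega)\,\mathbb E_i\operatorname{Var}_w(S)+U^2\omega^2\|e\|^2.$$
For heavy $(i,a)$ and $(i,a')$, the event $\{a_0=a,\ a_1=a'\}\cap\mathcal G$ has probability at least $q_{ia}q_{ia'}/2$. The heavy labels have total probability at least $1/2$, and $U\omega\ge1$. The claim follows by taking $\nu_i$ to be the $q$-weighted mean of $\bar S_{ia}$ over heavy labels. ∎

**Lemma A.4 (Exchange).** *Suppose $\mathcal B\preceq4\mathcal A$. Let the matrices $V^j$ have entries in $[0,1]$, be supported on heavy pairs, and have common row sums and common column sums. Suppose a convex combination $\bar V=\sum_j\alpha_jV^j$ satisfies $\bar V\le2P$ entrywise. Then, for some $j$,*
$$\|u(V^j)-u(\bar V)\|\lesssim k\sqrt\omega.$$

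*Proof.* Take $e=u(V^j)-u(V^{j'})$, and let $\mu$ attain the minimum in $\mathcal B[e]$. Sum Lemma A.3 over $i$ with weights $kp_i$. Since $k\mathcal B[e]\le8U\|e\|^2$ and $k\omega\le1$,
$$\sum_{\text{heavy}}P_{ia}(\bar S_{ia}-\nu_i)^2\lesssim U^2\omega\|e\|^2.$$
The common marginals cancel both $\mu$ and $\nu$, so
$$\sum_{i,a}(V^j_{ia}-V^{j'}_{ia})(\bar S_{ia}-\nu_i)=U\|e\|^2.$$
Put $\rho_j=\sum_{\text{heavy}}(V_{ia}^j)^2/P_{ia}$. Cauchy–Schwarz gives
$$\|u(V^j)-u(V^{j'})\|^2\lesssim\omega(\rho_j+\rho_{j'}).$$
Also, $\sum_j\alpha_j\rho_j\le\sum_{\text{heavy}}\bar V_{ia}/P_{ia}\le2k^2$. Choose $j$ with $\rho_j\le2k^2$, average over $j'$, and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 3.1

Here $P=q$. Relabel so that $\sum_i\|u_{ii}\|^2\le1$, and put $\varepsilon=(N_0H)^{-10}$. Since $D\ge r$, conditions (S1) and (S2) hold.

*Decomposition.* Repeatedly subtract from $P$ the largest possible multiple of a permutation matrix contained in its current support. Each subtraction removes an entry from the support. We obtain
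$$P=\sum_\pi\alpha_\pi\Pi_\pi+P',$$
with at most $k^2$ terms, where the support of $P'\ge0$ has no perfect matching.

The rows of $P'$ have a common sum $t$, and its column sums are at most $t+\varepsilon$. By Hall's theorem, some $l$ rows meet at most $l-1$ columns. Hence $lt\le(l-1)(t+\varepsilon)$, so $t\le k\varepsilon$.

*Distant permutations have negligible weight.* Since $0<\beta<1$, we have $w_a\le e^{\beta(\ell_a+\lambda_a-\ell_i-\lambda_i)}$. The prices cancel when these bounds are multiplied along a permutation. With $x=\|\theta^\pi-c\|$, Lemma A.1 gives
$$\alpha_\pi^k\le\prod_iP_{i\pi(i)}\le\big[(1+x^2/8)e^{-3/4}\big]^{-N/2}.$$
Consequently,
$$x\ge6\quad\Longrightarrow\quad\alpha_\pi\le(1+x^2/8)^{-N/(4k)}\le\big(N_0(1+x^2)\big)^{-10}.\tag{5}$$
If $\|u_{ia}\|\ge6$, it follows that $P_{ia}\le k^2(N_0h_{ia})^{-10}+k\varepsilon$. This proves (S3).

*Conclusion.* Retain the permutations with $\alpha_\pi\ge1/N_0$, and let $\bar V$ be their normalized weighted average. Their total weight is $1-O(k^2/N_0)$, so $\bar V\le2P$. Each is supported on heavy pairs and satisfies $\|u(\Pi_\pi)\|=\|\theta^\pi-c\|<6$.

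By (5), each discarded permutation contributes at most $6/N_0$ to $\|u(P)\|$. Also, $\|u(P')\|\le k^2\varepsilon\sqrt H$. Therefore $\|u(P)-u(\bar V)\|\lesssim k^2/N_0$ and $\|u(P)\|\le7$. Lemma A.2 yields
$$\|M(c,\lambda)-c-u(P)\|+\|u(P)-u(\bar V)\|\le\tfrac1{10}.\tag{6}$$

If (B) fails, Lemma A.4 gives a retained $\pi$ with $\|\theta^\pi-c-u(\bar V)\|\le1/10$. Together with (6), this proves (A). If $D\le\Delta/7$, then (5) shows that only the identity is retained, and (6) gives (A) directly. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

A critical point is fixed by $M$. If $\operatorname{dist}(c)\ge r$, apply Theorem 3.1 with $D=\operatorname{dist}(c)$. Alternative (A) is impossible, so (B) holds and $c$ is not stable.

Now assume (2), let $\|c-\theta^*\|\le r$, and take $D=r$. Then $U\le2N_0$, and $\|u_{ia}\|\ge6$ for all $a\ne i$. By (3), the $L^4$ norm of $s_a$ under $\mathbb E_i$ is $O(Uh_{ia}\|e\|)$. Taking $\mu=0$ and using (S3), we get
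$$k\mathcal B[e]\le\sum_i\sum_{a\ne i}\mathbb E_i\big[w_a(s_a-s_i)^2\big]\lesssim k^2N_0^{-9/2}U^2\|e\|^2.$$
For large $C_0$, this gives $k\mathcal B[e]\le U\|e\|^2/4$, whereas $k\mathcal A[e]\ge U\|e\|^2/2$. Thus $\mathcal L$ is strictly concave on this ball, and its only critical point there is the maximizer $\theta^*$. This proves Theorem 3.2.

For Corollary 3.3, write a Gaussian-mixture observation $x$ as $y=\sqrt n\,x$, with the fixed design $X=\sqrt nI_d$. Take $n=\lceil100N_0\rceil$ and $\sigma=\sqrt n\,\sigma_0$. Condition (2) holds when $\Delta\ge\sigma$.

The design entered the proofs only through Lemma A.1, the variances in Lemma A.2, and (3). For the fixed design, $\|Xx\|^2=n\|x\|^2$, and $g_a$ and $s_a$ are affine in $\eta$. Their standard deviations are $\sqrt n\|u_{ia}-u_{ib}\|/\sigma$ and $\sqrt n\|e_a\|/\sigma$. Hence the variance bounds and (3) hold, with the rotation applied to $\eta$. Finally, the Gaussian moment generating function gives
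$$\mathbb E_ie^{\beta(\ell_a-\ell_b)}\le e^{-nv/2}\le(1+v)^{-n/2},\qquad v=\frac{\|u_{ia}\|^2-3\|u_{ib}\|^2}{8(1+\sigma^2)},$$
which is the bound used in Lemma A.1. ∎

### A.4 Proof of Theorem 3.4

Use $N_0=C(k/\gamma)^4\log(k/\gamma)$ and $D=\max\{R,\max_{i,a}\|\theta_i-c_a\|\}$. After rescaling, all $\|u_{ia}\|\le1$, so (S1)–(S3) hold.

At a critical point, Lemma A.2 gives $\|u(P)\|\lesssim k^2\omega$. In particular, every $c_a$ is within $1/2$ of the convex hull of the regressors. The definition of $D$ then implies $R\ge1/2$ in the rescaled units.

Let $\bar V$ be $P$ with its non-heavy entries set to zero. The deleted mass is at most $k^2/N_0$. Consider the polytope of nonnegative matrices supported on heavy pairs and having the marginals of $\bar V$. Write $\bar V$ as a convex combination of its vertices. At a stable point, Lemma A.4 gives a vertex $V$ with $\|u(V)\|\le\gamma/4$.

The support of a vertex is a forest, since mass can be shifted in both directions around any cycle. It has at most $k+k_0-1$ edges and meets every column. Hence at most $k_0-1$ columns have more than one nonzero entry.

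Let $I_i$ consist of the columns whose only nonzero entry is in row $i$. That entry is at least $1/2$, so $\|u_{ia}\|\le\gamma/2\le\gamma R$ for $a\in I_i$. Row $i$ has sum at least $kp_i-1$, and each column contributes at most $1$. Therefore $|I_i|\ge kp_i-k_0$. ∎

## Appendix B. Proof of Theorem 3.5

Scale so that $\sigma=1$, and let $\varepsilon=K^{-C_1}$ for a large constant $C_1$. We claim that, with the stated probability, for every $c\in\Omega$ and $\lambda=\lambda_m(c)$,
$$|(\widehat{\mathbb E}-\mathbb E)w_a|+\|(\widehat{\mathbb E}-\mathbb E)w_aX^\top X\|+\|(\widehat{\mathbb E}-\mathbb E)w_aX^\top y\|\le\varepsilon,\qquad\mathcal B_m\succeq\mathcal B-\varepsilon I.\tag{7}$$
The population quantities here are evaluated at the same pair $(c,\lambda)$.

*Truncation.* Fix a unit direction $e$ and a level $T$. Let $\chi\in[0,1]$ be a piecewise linear function of $\max_a|s_a|$ that equals $1$ below $T/4$ and $0$ above $T/2$.

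Given $\mu$, sort its coordinates and shorten every consecutive gap exceeding $T$ to $T$. After a translation, this gives $\mu'\in[0,kT]^k$. Each difference $\mu_a-\mu_b$ is either unchanged or reduced to a number of the same sign and of magnitude at least $T$. Hence
$$\operatorname{Var}_w(s+\mu)\ge\chi\operatorname{Var}_w(s+\mu').$$
The right side is $O(k^2T^2)$. Moreover,
$$\mathbb E\big[(1-\chi)\operatorname{Var}_w(s+\mu')\big]\le Ck^2\,\mathbb E\max_as_a^4/T^2\le\varepsilon/2$$
when $T$ is a sufficiently large power of $K$. It therefore suffices to control the empirical means of
$$w_a,\qquad w_a\|Xx\|^2,\qquad w_a\langle Xx,y\rangle,\qquad\chi\operatorname{Var}_w(s+\mu'),$$
uniformly over their parameters, with $x$ and $e$ of unit norm.

*Covering.* Let $W=(Kdm/\delta)^C$. With probability at least $1-\delta/4$, all $\|X^j\|$, all $\|y^j\|$, and all losses $|\ell_a|$ on $\Omega$ are at most $W$. The empirical prices then differ by at most $2W$. Otherwise, one component would have a larger responsibility than another at every node, contradicting balance.

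The four functions above have subexponential norm at most $K^C$. Their empirical and population means are $W^C$-Lipschitz in the parameters. A sufficiently fine net has logarithmic size $O(kd\log W)$. Bernstein's inequality and a union bound give (7) once $m\ge K^Cd\log W$. This follows from the assumed bound on $m$, with a larger exponent.

*Conclusion.* Take $D=\max\{\operatorname{dist}(c),r\}$. Since $r^2\ge1/n$, we have $H\le K^C$. By (7), Theorem 3.1 applies at $(c,\lambda_m(c))$ if $C_1$ is large enough.

Lemma A.2 and (7) give the eigenvalue bounds for $\mathcal A_m$, and also
$$\|M_m(c)-M(c,\lambda_m(c))\|\le r/20.$$
Alternative (A) therefore gives the asserted contraction. Alternative (B) gives $\mathcal B_m[e]\ge2\mathcal A_m[e]$ for some $e\ne0$.

Finally,
$$c_a+u(P)_a=\sum_iP_{ia}\theta_i+\Big(1-\sum_iP_{ia}\Big)c_a.$$
By (6) and $D\le3\sqrt kB$, we obtain $\|M_m(c)\|\le(1.3+3k\varepsilon)\sqrt kB+r/20\le\frac32\sqrt kB$. ∎

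## Appendix C. Useful Lemmas

### C.1 Proof of Proposition 2.1

The function minimized in $\mathcal L$ is coercive on $\{\sum_a\lambda_a=0\}$, and its Hessian there is positive definite. Its minimizer is smooth by the implicit function theorem, and analytic in the empirical case.

Differentiation gives the gradient formula. The joint second derivative in direction $(e,\mu)$ is $\mathbb E\operatorname{Var}_w(s+\mu)-\mathcal A[e]$. Minimizing over $\mu$ gives the Hessian formula.

Let $w$ be the balanced responsibilities at $c$. Jensen's inequality gives
$$\mathcal L(c')\ge\mathbb E\sum_aw_a\big(\ell_a(c')-\log w_a\big),$$
with equality at $c'=c$. The right side is a quadratic with Hessian $-\mathcal A$ and maximizer $M(c)$. This proves the ascent inequality.

Finally, $\mathcal L(c)\le\mathcal L_0(c)\le\mathcal L_0(\theta^*)=\mathcal L(\theta^*)$, since $\lambda=0$ is balanced at the truth. ∎

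### C.2 Proof of Proposition 2.2

Consider the compact set on which $\|c_1\|$, $\|c_2-\theta_3\|$ and $\|c_3-\theta_3\|$ are all at most $1$. Use $\log(1+x)\le x^\beta/\beta$ and Lemma A.1 with $D=2$. Uniformly on this set, deleting the distant components from each conditional log-likelihood changes it by $o(1)$ as $n\to\infty$. Writing $p_\theta$ for the law of a node with regressor $\theta$, we obtain
$$3\mathcal L_0(c)=-\frac{3n}2-\frac{n(1+\|c_1\|^2)}{\sigma^2}+\log2-\mathrm{KL}\Big(p_{\theta_3}\,\Big\|\,\frac{p_{c_2}+p_{c_3}}2\Big)+o(1).$$
If $c_2$ or $c_3$ is at distance $1$ from $\theta_3$, a test of the residual variance shows that the two laws in the divergence have total variation distance at least $1/2-o(1)$. By Pinsker's inequality, the divergence is then at least $1/2-o(1)$.

Every boundary point is therefore worse than $(0,\theta_3,\theta_3)$, so the maximum over the set is interior. It is not global, because $\mathcal L_0(\theta^*)\ge-n/2$. ∎

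### C.3 Smoothness of the empirical objective

**Lemma C.1.** *Let $\sigma=1$. With probability at least $1-\delta/2$, the derivative of $\mathcal A_m$ and the first three derivatives of $\mathcal L_m$ have operator norm at most $Q_0^C$ on $\Omega$.*

*Proof.* For a unit vector $x$, the quantity $(\sum_j\|G^jx\|^6)^{1/6}$ is $1$-Lipschitz in the Gaussian data and has mean $O(m^{1/6}\sqrt n)$. It is a seminorm in $x$. Gaussian concentration and a $1/2$-net give
$$\sup_{\|x\|=1}\widehat{\mathbb E}\|Gx\|^6\lesssim n^3+\frac{(d+\log(2/\delta))^3}m.$$
Consequently, $\widehat{\mathbb E}|s_a|^3\le Q_0^C$ for all $c\in\Omega$ and all unit $e$.

The derivative $\mu$ of $\lambda_m$ in direction $e$ attains the minimum in $\mathcal B_m[e]$. To bound it, give each edge $f=(a,b)$ of the complete graph on $[k]$ the conductance $\kappa_f=\widehat{\mathbb E}w_aw_b$, and put $t_f=\widehat{\mathbb E}[w_aw_b(s_a-s_b)]/\kappa_f$. Then $\mu$ minimizes $\sum_{f=(a,b)}\kappa_f(t_f+\mu_a-\mu_b)^2$.

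Fix $a\neq b$, and let $\iota$ be the unit electrical current from $a$ to $b$. The normal equations give $\mu_a-\mu_b=-\sum_f\iota_ft_f$. The current is acyclic, and every voltage difference is at most $1/\kappa_{ab}$. Thus $|\iota_f|\le\min\{1,\kappa_f/\kappa_{ab}\}$. By Hölder's and Jensen's inequalities,
$$\kappa_{ab}|\mu_a-\mu_b|^3\le k^4\sum_f\kappa_f|t_f|^3\le Q_0^C.$$

Put $S=s+\mu$ and $\widetilde S_a=S_a-\sum_bw_bS_b$. We have shown that $\widehat{\mathbb E}\sum_aw_a|\widetilde S_a|^3\le Q_0^C$. The derivative of $w_a$ in direction $e$ is $w_a\widetilde S_a$. Hence
$$(D_e\mathcal A_m)[e']=\widehat{\mathbb E}\sum_aw_a\widetilde S_a\|Xe'_a\|^2,\qquad D_e^3\mathcal L_m=\widehat{\mathbb E}\sum_aw_a\big(\widetilde S_a^3-3\widetilde S_a\|Xe_a\|^2\big).$$
In the second identity, the derivative of $\mu$ drops out by the normal equations. Hölder's inequality bounds both expressions by $Q_0^C$, and polarization bounds the full third derivative. The same moment bounds control $D_e\mathcal L_m=\widehat{\mathbb E}\sum_aw_as_a$ and $\nabla^2\mathcal L_m=\mathcal B_m-\mathcal A_m$. ∎
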